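# A SHORT PROOF OF THE HOA–LUU THEOREM ON THE STABILITY OF LOCAL MINIMA UNDER CONE-CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Hoa and Luu. It states that convergent local minimizers of a perturbed cone-constrained problem move by at most a constant times the perturbation. The hypotheses are theirs: $C^2$ data, the Mangasarian-Fromovitz condition, a second-order nondegeneracy condition, and a cone-constraint function that vanishes at the perturbed minimizers. The proof is one passage to the limit in the Fritz John conditions and requires no estimate on Lagrange multipliers. We also show that the estimate used in the original proof can fail for a nonpolyhedral cone.

AMS Subject Classification. Primary 90C31; secondary 90C30.

*Key words.* cone-constraint, Fritz John conditions, noncritical multiplier, stability.

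## 1. Introduction

Let $S\subset\mathbb{R}^m$ be a closed convex cone with nonempty interior, and let
$$(f,g,h):\mathbb{R}^n\times\mathbb{R}^p\to\mathbb{R}\times\mathbb{R}^m\times\mathbb{R}^s$$
be of class $C^2$. These data define a family of problems
$$(P_\alpha)\qquad\begin{cases}\text{minimize } f(x,\alpha),\\ \text{subject to}\\ \quad -g(x,\alpha)\in S,\\ \quad h(x,\alpha)=0.\end{cases}$$
We write (P) for the problem with $\alpha=0$, and $f_0,g_0,h_0$ for its data. Fix a local minimizer $\overline x$ of (P). The symbol $\overline x_\alpha$ always denotes local minimizers of $(P_\alpha)$ that tend to $\overline x$ as $\alpha\to0$.

For finitely many scalar constraints, conditions giving $\|\overline x_\alpha-\overline x\|=O(\|\alpha\|)$ are well known (see, e.g., Robinson [15], Bonnans [1], Gfrerer-Klatte [3]). They are closely tied to the noncritical multipliers of Izmailov [9] (see also [10], [11]). Mordukhovich-Sarabi [14], Liu-Pan [12] and Hang-Mordukhovich-Sarabi [6] treat certain classes of nonpolyhedral cones under additional conditions. The main theorem of Hoa-Luu [7, Theorem 4.1] allows every cone $S$ as above, but assumes that the constraint stays active, in the sense that $g(\overline x_\alpha,\alpha)=0$.

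The proof in [7] has three stages. First, the theory of Zowe-Kurcyusz [16] gives compactness of the set of Lagrange multipliers of (P) and existence of multipliers for $(P_\alpha)$. Next, a projection argument is used to bound the variation of the multipliers. Finally, that bound is used to make difference quotients of the multipliers converge.

We work instead with Fritz John vectors of length one. They exist at every local minimizer and lie in a compact set, so the regularity of $(P_\alpha)$ never has to be examined. Their difference quotients need not converge either, because the term containing them lies in a fixed linear subspace. The use of such a subspace is borrowed from the theory of noncritical multipliers; see Discussion 4.1.

Section 2 proves the classical Fritz John rule, so that the argument rests only on calculus and compactness. Section 3 shows that the multiplier estimate [7, Theorem 3.1] is false as stated, and hence that the original proof has a gap. Section 4, whose proofs do not use Section 3, establishes Theorems 4.1 and 4.2 and Remark 4.1 of [7] at full strength.

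## 2. Multipliers at a Local Minimum

Let $S^*=\{\lambda:\langle\lambda,u\rangle\ge0\text{ for all }u\in S\}$. A prime denotes a Jacobian matrix. We put
$$J(x,\alpha)=\big[\,\nabla_xf(x,\alpha)\quad g'_x(x,\alpha)^T\quad h'_x(x,\alpha)^T\,\big].$$
The columns of $J$ are the $x$-gradients of the components of $(f,g,h)$, so $J$ is of class $C^1$.

**Definition 2.1.** The *Mangasarian-Fromovitz condition* holds at $\overline x$ if $h_0'(\overline x)$ is surjective and some $d_0\in\mathbb{R}^n$ satisfies
$$h_0'(\overline x)d_0=0,\qquad g_0(\overline x)+g_0'(\overline x)d_0\in-\operatorname{int}S.$$

**Definition 2.2.** A *Fritz John vector* of $(P_\alpha)$ at a feasible point $x$ is a unit vector $w=(\theta,\lambda,\mu)\in\mathbb{R}\times\mathbb{R}^m\times\mathbb{R}^s$ such that
$$J(x,\alpha)w=0,\qquad\theta\ge0,\qquad\lambda\in S^*,\qquad\langle\lambda,g(x,\alpha)\rangle=0.\tag{1}$$
A pair $(\lambda,\mu)$ is a *Lagrange multiplier* if $(1,\lambda,\mu)$ satisfies (1). The Lagrange multipliers of (P) at $\overline x$ form the set $\Lambda(\overline x)$.

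The following lemma is classical. Part (a) is proved by the penalty method of McShane [13]; see Haeser-Santos [5] for a conic version of that method.

**Lemma 2.1.** (a) *Every local minimizer of $(P_\alpha)$ has a Fritz John vector.*

(b) *If the Mangasarian-Fromovitz condition holds at $\overline x$, then every Fritz John vector of* (P) *at $\overline x$ has $\theta>0$.*

**Proof.** (a) We fix $\alpha$ and omit it from the notation. Let $x$ minimize $f$ over the feasible points of a closed ball $B$ centered at $x$. For $j\ge1$, the function
$$f(z)+\|z-x\|^2+\tfrac j2\big(\|g(z)+u\|^2+\|h(z)\|^2\big),\qquad(z,u)\in B\times S,$$
has compact sublevel sets, so it has a minimizer $(z_j,u_j)$. Its minimum is at most $f(x)$, its value at $(x,-g(x))$. As $f$ is bounded on $B$, we get $g(z_j)+u_j\to0$ and $h(z_j)\to0$. Every cluster point $z$ of $(z_j)$ is therefore feasible and satisfies $f(z)+\|z-x\|^2\le f(x)\le f(z)$. Hence $z_j\to x$ and $u_j\to-g(x)$.

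Put $\lambda_j=j(g(z_j)+u_j)$, $\mu_j=jh(z_j)$ and $v_j=(1,\lambda_j,\mu_j)$. For large $j$ the point $z_j$ is interior to $B$, and minimality in $z$ and in $u$ gives
$$J(z_j)v_j=-2(z_j-x),\qquad\langle\lambda_j,u-u_j\rangle\ge0\quad(\forall\,u\in S).$$
Taking $u\in u_j+S$ shows that $\lambda_j\in S^*$, and then $u=0$ shows that $\langle\lambda_j,u_j\rangle=0$. Since $\|v_j\|\ge1$, any cluster point of $v_j/\|v_j\|$ satisfies (1).

(b) If $\theta=0$, then (1) gives
$$0=\langle d_0,J(\overline x,0)w\rangle=\langle\lambda,g_0(\overline x)+g_0'(\overline x)d_0\rangle.$$
A nonzero element of $S^*$ is positive on $\operatorname{int}S$, so $\lambda=0$. Then $h_0'(\overline x)^T\mu=0$, and surjectivity gives $\mu=0$. This contradicts $\|w\|=1$. ∎

## 3. Unbounded Relative Variation of Multipliers

For a Lagrange multiplier $(\lambda_\alpha,\mu_\alpha)$ of $(P_\alpha)$ at $\overline x_\alpha$, with $\alpha\ne0$, put
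$$r_\alpha=\frac{\operatorname{dist}\big((\lambda_\alpha,\mu_\alpha),\Lambda(\overline x)\big)}{\|\overline x_\alpha-\overline x\|+\|\alpha\|}.$$
Theorem 3.1 of [7] asserts that the Mangasarian-Fromovitz condition keeps $r_\alpha$ bounded as $\alpha\to0$. We give two counterexamples. Both use a known mechanism, the tangency of an affine subspace to a curved cone; compare [2, Example 4.54], [4, Example 6.4] and [6, Section 3].

Take $n=2$, $p=1$, no equality constraints, and
$$S=S^*=\Big\{u\in\mathbb{R}^3:u_3\ge\sqrt{u_1^2+u_2^2}\Big\},$$
$$f_0(x)=x_1+x_2+\tfrac12x_1^2,\qquad -g_0(x)=(x_1,0,x_2).$$
The feasible set is $\{x_2\ge|x_1|\}$, and the minimizer is $\overline x=0$. Definition 2.1 holds with $d_0=(0,1)$. A multiplier must have $\lambda_1=\lambda_3=1$, so $\Lambda(\overline x)=\{(1,0,1)\}$.

**Example 3.1.** (Unique multipliers.) Let $f(x,\alpha)=f_0(x)$ and $-g(x,\alpha)=(x_1,\alpha,x_2)$. For $\alpha\ne0$, eliminating $x_2$ leaves the strictly convex, coercive function $x_1+\sqrt{x_1^2+\alpha^2}+\frac12x_1^2$. Setting its derivative to zero gives $\overline x_\alpha=(-t,\rho)$, where $\rho=\sqrt{t^2+\alpha^2}$, $t/\rho=1-t$ and $0<t<1$. Thus
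$$\alpha^2=\frac{t^3(2-t)}{(1-t)^2}.$$
As $\alpha\to0$ we get $t\to0$, $|\alpha|\sim\sqrt2\,t^{3/2}$ and $\|\overline x_\alpha\|\sim\sqrt2\,t$. By (1), the only multiplier is $\lambda_\alpha=(1-t,-\alpha/\rho,1)$. Since $|\alpha|/\rho\sim\sqrt{2t}$, we obtain $r_\alpha\sim t^{-1/2}\to\infty$.

**Example 3.2.** (Active constraint.) Let $g(x,\alpha)=g_0(x)$ and
$$f(x,\alpha)=f_0(x)-x_1(x_1^2+\alpha^2)^{3/4}.$$
As a function of $(x_1,\alpha)$, the last term is smooth off the origin and positively homogeneous of degree $5/2$, so it is $C^2$. For feasible $x$ with $x_1^2+\alpha^2\le1$ we have $f(x,\alpha)\ge x_2-|x_1|\ge0$. Hence, for $|\alpha|<1$, the point $\overline x_\alpha=0$ is a local minimizer, and $g(\overline x_\alpha,\alpha)=0$. One of its multipliers is
$$\lambda_\alpha=(1-|\alpha|^{3/2},\,|\alpha|^{3/4},\,1),$$
for which $r_\alpha\ge|\alpha|^{-1/4}\to\infty$.

**Remark 3.1.** The step that fails in [7] is its formula (15). In these examples it would put $(1,\pm\sigma,1)$ in $S^*$ for some $\sigma>0$.

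For polyhedral $S$ the estimate is true, by the following standard argument. Lemma 2.1 shows that $\Lambda(\overline x)\ne\emptyset$. The vectors $(1,\lambda_\alpha,\mu_\alpha)$ stay bounded as $\alpha\to0$, since otherwise their normalizations would cluster at a Fritz John vector with $\theta=0$. They therefore satisfy (1) at $(\overline x,0)$ up to an error $O(\|\overline x_\alpha-\overline x\|+\|\alpha\|)$. By Hoffman's theorem [8], the distance to the nonempty solution set of a fixed finite system of linear equations and inequalities is at most a constant times the violation of the system. So $r_\alpha$ is bounded.

## 4. Stability of Local Minima

We return to a general cone $S$. Write
$$A=\begin{bmatrix}g_0'(\overline x)\\ h_0'(\overline x)\end{bmatrix},\qquad J_0=J(\overline x,0)=\big[\,\nabla f_0(\overline x)\quad A^T\,\big].$$
Let $H_{(\lambda,\mu)}$ be the Hessian of $f_0+\langle\lambda,g_0\rangle+\langle\mu,h_0\rangle$ at $\overline x$. As in [7], let
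$$L=\{d\in\mathbb{R}^n:f_0'(\overline x)d=0,\ -g_0'(\overline x)d\in\operatorname{cone}(S+g_0(\overline x)),\ h_0'(\overline x)d=0\}.$$

Part (ii) below is Theorem 4.1 of [7] together with its extension in [7, Remark 4.1]. The proof yields the more general part (i) at no extra cost.

**Theorem 4.1.** *Let the Mangasarian-Fromovitz condition hold at $\overline x$. Suppose that the system*
$$H_{(\lambda,\mu)}d+g_0'(\overline x)^T\nu_1+h_0'(\overline x)^T\nu_2=0,\tag{2}$$
$$\langle\nu_1,g_0'(\overline x)d\rangle=0,\qquad\langle\nu_2,h_0'(\overline x)d\rangle=0\tag{3}$$
*has no solution with $0\ne d\in L$, $(\lambda,\mu)\in\Lambda(\overline x)$ and $(\nu_1,\nu_2)\in\mathbb{R}^m\times\mathbb{R}^s$. Then:*

(i) *There are $c,\varepsilon>0$ such that every local minimizer $x$ of $(P_\alpha)$ with $\|x-\overline x\|+\|\alpha\|<\varepsilon$ satisfies*
$$\|x-\overline x\|\le c\big(\|\alpha\|+\|g(x,\alpha)-g_0(\overline x)\|\big).$$

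(ii) *If $g(\overline x_\alpha,\alpha)=0$ for all small $\alpha$, or more generally if $g(\overline x_\alpha,\alpha)=o(\|\overline x_\alpha-\overline x\|)$, then $\|\overline x_\alpha-\overline x\|=O(\|\alpha\|)$ as $\alpha\to0$.*

**Proof.** If (i) fails, there are local minimizers $x_k$ of $(P_{\alpha_k})$ with $(x_k,\alpha_k)\to(\overline x,0)$ and
$$t_k:=\|x_k-\overline x\|>k\big(\|\alpha_k\|+\|g(x_k,\alpha_k)-g_0(\overline x)\|\big).\tag{4}$$
By Lemma 2.1(a), each $x_k$ has a Fritz John vector $w_k$. Along a subsequence,
$$w_k\to w,\qquad\frac{(x_k-\overline x,\ \alpha_k)}{t_k}\to(d,0),\qquad\|w\|=\|d\|=1.$$
Conditions (1) pass to the limit. So, by Lemma 2.1(b), $w=\theta(1,\lambda,\mu)$ with $\theta>0$ and $(\lambda,\mu)\in\Lambda(\overline x)$. In particular $\nabla f_0(\overline x)\in\operatorname{Im}A^T$, and hence $\operatorname{Im}J_0=\operatorname{Im}A^T$.

Differentiability of $(g,h)$, inequality (4) and $h(x_k,\alpha_k)=h_0(\overline x)=0$ give
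$$Ad=\lim_{k\to\infty}\frac{(g,h)(x_k,\alpha_k)-(g,h)(\overline x,0)}{t_k}=0.\tag{5}$$
Differentiability of $J$ and $J(x_k,\alpha_k)w_k=0$ give
$$\theta H_{(\lambda,\mu)}d=\lim_{k\to\infty}\frac{J(x_k,\alpha_k)-J_0}{t_k}\,w_k=\lim_{k\to\infty}J_0\Big(-\frac{w_k}{t_k}\Big)\in\operatorname{Im}A^T,\tag{6}$$
because the linear subspace $\operatorname{Im}J_0=\operatorname{Im}A^T$ is closed.

By (6), equation (2) holds for some $(\nu_1,\nu_2)$, and by (5) so does (3). Moreover $f_0'(\overline x)d=0$, since $\nabla f_0(\overline x)\in\operatorname{Im}A^T$ and $Ad=0$. As $0\in S+g_0(\overline x)$, it follows that $d\in L$. This contradicts the hypothesis and proves (i).

In (ii), continuity gives $g_0(\overline x)=0$. For small $\alpha$, part (i) then yields $\|\overline x_\alpha-\overline x\|\le c\|\alpha\|+\frac12\|\overline x_\alpha-\overline x\|$, which proves the claim. ∎

The second stability theorem of [7] follows as it does there.

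**Theorem 4.2.** *Let the Mangasarian-Fromovitz condition hold at $\overline x$, and let*
$$d^TH_{(\lambda,\mu)}d>0\qquad(\forall\,0\ne d\in L,\ \forall\,(\lambda,\mu)\in\Lambda(\overline x)).\tag{7}$$
*Then statements* (i) *and* (ii) *of Theorem 4.1 hold.*

**Proof.** Taking the inner product of (2) with $d$ and using (3) gives $d^TH_{(\lambda,\mu)}d=0$. So (7) implies the hypothesis of Theorem 4.1. ∎

The case $S=\mathbb{R}^m_+$, with all constraints active, contains Corollary 4.1 of [7].

**Remark 4.1.** The condition on $g(\overline x_\alpha,\alpha)$ in (ii) cannot simply be deleted. In Example 3.1, $L$ is the ray through $(-1,1)$ and the Hessian is $\operatorname{diag}(1,0)$, so (7) holds. Nevertheless $\|\overline x_\alpha-\overline x\|/|\alpha|\sim t^{-1/2}\to\infty$.

**Discussion 4.1.** The proof uses the hypothesis on (2) and (3) only through its consequence
$$H_{(\lambda,\mu)}d\notin\operatorname{Im}A^T\qquad(\forall\,0\ne d\in\ker A,\ \forall\,(\lambda,\mu)\in\Lambda(\overline x)).$$
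This says that each element of $\Lambda(\overline x)$ is noncritical, in the sense of [9], for the equality constraints $g_0=0$, $h_0=0$. The upper Lipschitz theory at noncritical multipliers ([9], [10], [11]) is the closest earlier work. Dividing by $\|x_k-\overline x\|$ and using closedness of the image, as in (5) and (6), is a device from that theory.

In the active case one could also deduce (ii) from that theory. One would show that the constraint qualification persists, so that $(P_\alpha)$ has Lagrange multipliers, and that these are uniformly bounded. One would then apply the upper Lipschitz theorem at their cluster points. Applying the device directly to the homogeneous system (1) removes the first two steps and reduces the third to (5) and (6).

By contrast, the proofs of [7, Theorem 4.1] and of the related error bound [6, Theorem 3.1] extract a limit of difference quotients of multipliers. For this, [6] assumes calmness of the multiplier mapping, and [7] uses the estimate refuted in Section 3. No such limit is needed in (6), which is why the argument works for every cone $S$.

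## References

[1] J. F. Bonnans, *On the stability of solutions in nonlinear programming*, Optimization, 21:3 (1990), 365-370.

[2] J. F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[3] H. Gfrerer and D. Klatte, *Lipschitz and Hölder stability of optimization problems and generalized equations*, Math. Programming, 158 (2016), 35-75.

[4] H. Gfrerer and B. S. Mordukhovich, *Second-order variational analysis of parametric constraint and variational systems*, arXiv:1711.07082.

[5] G. Haeser and D. O. dos Santos, *A simple proof of existence of Lagrange multipliers*, arXiv:2402.05335.

[6] N. T. V. Hang, B. S. Mordukhovich and M. E. Sarabi, *Augmented Lagrangian method for second-order cone programs under second-order sufficiency*, arXiv:2005.04182.

[7] D. Hoa and D. V. Luu, *On the stability of local minima in mathematical programming involving cone-constraints*, Soochow J. Math., 31:2 (2005), 273-289.

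[8] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), 263-265.

[9] A. F. Izmailov, *On the analytical and numerical stability of critical Lagrange multipliers*, Zh. Vychisl. Mat. Mat. Fiz., 45:6 (2005), 966-982.

[10] A. F. Izmailov, A. S. Kurennoy and M. V. Solodov, *A note on upper Lipschitz stability, error bounds, and critical multipliers for Lipschitz-continuous KKT systems*, Math. Programming, 142 (2013), 591-604.

[11] A. F. Izmailov and M. V. Solodov, Newton-Type Methods for Optimization and Variational Problems, Springer, Cham, 2014.

[12] Y. Liu and S. Pan, *Strong calmness of perturbed KKT system for a class of conic programming with degenerate solutions*, Optimization, 68 (2019), 1131-1156.

[13] E. J. McShane, *The Lagrange multiplier rule*, Amer. Math. Monthly, 80 (1973), 922-925.

[14] B. S. Mordukhovich and M. E. Sarabi, *Criticality of Lagrange multipliers in variational systems*, arXiv:1808.03802.

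[15] S. M. Robinson, *Generalized equations and their solutions, Part II: Applications to nonlinear programming*, Math. Programming Study, 19 (1982), 200-221.

[16] J. Zowe and S. Kurcyusz, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim., 5 (1979), 49-62.
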